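\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\sens}{\Sigma}
\newcommand{\spc}{\mathbf{X}}
\newcommand{\model}{\mathbf{M}}
\newcommand{\Dir}{\mathtt{Dir}(\mathbf{S})}
\newcommand{\coh}{\mathtt{coh}}
\newcommand{\rs}{\mathrm{rs}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\minus}{\smallsetminus}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\clash}{\mathbin{\#}}
\newcommand{\defstop}{\hfill$\square$}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{The Price of the Learning Threshold in\\ Universal Memory Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

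\begin{document}
\maketitle

\begin{abstract}
A universal memory architecture records implications among binary sensors whose counterexamples have probability below a threshold $\tau$, closes the record under transitivity, and reasons in the dual cubing. We ask how large $\tau$ may be before the agent's own observations lie far from this model space. Assume that the stored weights come from a probability distribution, and that at most $d$ sensors cross pairwise with all four corners of probability at least $\tau$, where $d\geq2$ and $d\tau\leq1$. The worst-case mean fraction of sensors by which an observation misses the model is
(1) at most $11\sqrt{d\tau}$, whatever the number of sensors or states;
(2) at least $d\tau/15$, so that the critical scale for $\tau$ is $1/d$;
(3) of order $\sqrt{d\tau}$ when $\tau\leq d^{-4}$;
(4) of order $d\tau$ when $d\tau$ is fixed and $d$ is large enough.

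The passage from (3) to (4) is governed, in both directions, by the density of {\it Ruzsa--Szemer\'edi graphs}. The upper bound also yields a stability theorem for almost nested families of sets.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
The memory architecture of Guralnik and Koditschek \cite{GK} stores a weight for each pair of an agent's binary sensors. From this {\it snapshot} it extracts a record of implications, and the record determines a CAT(0) cubical complex $\model$, the model space. The central guarantee is universality: if the recorded implications are true, then every possible observation is a vertex of $\model$.

The learning rule does not produce true implications. It accepts an implication whose counterexamples are rarer than a threshold $\tau$, and it then accepts every consequence of what it has accepted. The Acyclicity Lemma of \cite{GK} shows that the resulting model is never empty. It does not show that the model is anywhere near the observations from which it was learned.

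For exact recovery, \cite[Sec.~II-E]{GK} expects that $\tau$ must be about as small as the probability of the least likely state. That probability can be exponentially small in the number of sensors, and it can lie far below the error rate of a sensor. We therefore ask how much of universality survives at larger thresholds, and where it is finally lost.

\subsection{Contribution}
We measure the loss by the {\it distortion}: the mean Hamming distance from an observation to $\model$, divided by the number $n$ of sensors. It turns out to be controlled by a dimension $d$, the largest number of sensors that cross pairwise by a margin of $\tau$. This is at most the dimension of the cubing defined by the true implications. For snapshots arising from a distribution, with $d\geq2$ and $d\tau\leq1$, we prove:
\begin{itemize}
\item[{\bf(i)}] {\bf Approximate Universality.} The distortion is at most $11\sqrt{d\tau}$. Every derived implication fails with probability less than $4d\tau$, however long its derivation.
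\item[{\bf(ii)}] {\bf The Critical Threshold.} Beacons along a rail give distortion at least $d\tau/15$. So the worst-case distortion tends to zero if and only if $d\tau$ does.
\item[{\bf(iii)}] {\bf Two Laws.} The bound $\sqrt{d\tau}$ is attained up to an absolute constant when $\tau\leq d^{-4}$, and up to a factor $e^{O(\sqrt{\log d})}$ for all $\tau$ in our range. Yet for fixed $d\tau$ and large $d$ the worst case is of order $d\tau$. The value of $d\tau$ at which the linear law takes over lies between two fixed powers of the Ruzsa--Szemer\'edi density, up to constants.
\item[{\bf(iv)}] {\bf Updating the State.} The coherent projection of \cite{GK} can discard a twelfth of the sensors on average once $\tau\geq1/n$, even for $d=2$. A simple replacement discards a mean fraction of at most $22\sqrt{d\tau}$.
\end{itemize}
Theorem \ref{thm:main} states the bounds on distortion formally. Corollary \ref{cor:stability} restates (i) as a fact about measurable sets.

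\subsection{Overview and Related Literature}
\subsubsection{Accumulation of Errors} The sequel \cite{GK2} to \cite{GK} gives further learning rules and learning guarantees. It also points out that small discrepancies build up under transitive closure. The standard estimate, as in probability logic \cite{Adams}, adds the errors of the premises. It bounds the error of one implication by $\tau$ times the length of its derivation, and the distortion by $O(n\tau)$. We know of no earlier bound independent of $n$.

\subsubsection{Almost Inclusions} Niblo, Sageev, Scott and Swarup \cite{NSSS} build cubings from an order of almost inclusion, and replace almost invariant sets by equivalent ones for which almost inclusion is inclusion. Their notion of smallness is qualitative, so there is no error to accumulate. Corollary \ref{cor:stability} is a quantitative analogue for a probability measure. The exact version of our dimension hypothesis defines the $(d+1)$-cross-free families; see Tomon \cite{Tomon} for their size.

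\subsubsection{Induced Matchings} Fischer et al.\ \cite{Fischer} relate the distance from monotonicity on a poset to vertex covers of the violated pairs. They also use Ruzsa--Szemer\'edi graphs \cite{RS} to spread the violations thinly. We borrow both ideas. Our hardest examples start from the graphs of Alon, Moitra and Sudakov \cite{AMS}, and use random covers in the spirit of \cite{AL} to control the dimension. Extracting induced matchings from a hard instance is familiar from streaming algorithms \cite{GKK}. The greedy selection in lemma \ref{lemma:hubs} adapts the connected domination argument of Duchet and Meyniel \cite{DM}.

\subsection{Organization of the Paper}
Section \ref{sec:setup} recalls the architecture and states the main theorem. Section \ref{sec:upper} gives the upper bounds, section \ref{sec:lower} the lower bounds, and section \ref{sec:state} treats {\bf(iv)}. Section \ref{sec:discussion} discusses what remains open. The two probabilistic constructions are deferred to the appendix.

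\begin{table}[!t]\caption{Table of Mathematical Symbols}
\begin{center}\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|p{.52\columnwidth}|c}
\hline
 & Topic/Notation & Ref.\\
\hline\hline
$\sens$, $O(x)$ & Sensorium; observation at the state $x$ & Sec.\ref{sec:model}\\
$\Dir$, $\model$ & Derived graph; vertices of the model & Eqn.\eqref{eqn:rule}\\
$\delta$, $D(d,\tau)$ & Distortion; its worst case & Def.\ref{defn:distortion}\\
$\rs(d)$ & Ruzsa--Szemer\'edi density & Def.\ref{defn:rs}\\
\hline
$E$, $\prec$ & Minority sensors; order by measure & Sec.\ref{sec:saturation}\\
$\to$, $\reach$, $\clash$ & Edge, path and conflict in $\Gamma$ & Sec.\ref{sec:saturation}\\
$\sigma(a)$ & Core of the sensor $a$ & Sec.\ref{sec:cores}\\
$q(W)$, $\cov(W)$ & Mass of conflicts; cost of removing them & Sec.\ref{sec:cover}\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Distortion: From a Threshold to a Distance}\label{sec:setup}

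\subsection{Snapshots and Model Spaces}\label{sec:model}
Let $(\spc,\mu)$ be a probability space of states. A {\it sensorium} $\sens$ consists of $n$ complementary pairs $\{a,a^\ast\}$. Each $a\in\sens$ is realized by a measurable subset of $\spc$, also written $a$, with $a^\ast=\spc\minus a$. We count a pair as one sensor, allow different sensors to have the same realization, and omit the two virtual constant sensors of \cite{GK}. The observation at $x$ is $O(x)=\{a:x\in a\}$.

The snapshot $\mathbf{S}$ has weights $w_{ab}=\mu(a\cap b)$. This covers normalized empirical snapshots, with $\mu$ the empirical distribution, as well as their limits. Fix $0<\tau\leq\frac14$. For $b\notin\{a,a^\ast\}$ the learning rule of \cite{GK} is
\begin{equation}\label{eqn:rule}
ab\in\Dir\iff w_{ab^\ast}<\min\{\tau,w_{ab},w_{a^\ast b},w_{a^\ast b^\ast}\}.
\end{equation}
Write $a\leq b$ if $\Dir$ has a directed path, possibly of length zero, from $a$ to $b$. A pair $a,b$ is {\it incoherent} if $a\leq b^\ast$; here $a=b$ is allowed.

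A {\it complete selection} is a set $u\subset\sens$ containing exactly one member of each complementary pair. The vertices of the model space are the complete selections with no incoherent pair. Equivalently, they are the complete selections closed under following edges of $\Dir$. We denote their set by $\model$, and put $\Delta(u,v)=|u\minus v|$.

\subsection{Dimension and Distortion}
\begin{defn}[$\tau$-Dimension]
The {\it corners} of two sensors $a,b$ are $a\cap b$, $a\cap b^\ast$, $a^\ast\cap b$ and $a^\ast\cap b^\ast$. The sensors {\it cross} if all four corners are non-empty, and {\it $\tau$-cross} if all four have measure at least $\tau$. The {\it $\tau$-dimension} is the largest size of a set of pairwise $\tau$-crossing sensors.\defstop
\end{defn}
The largest size of a pairwise crossing set is the dimension of the cubing dual to the true inclusions \cite{Roller}, and it bounds the $\tau$-dimension. The latter is also robust to noise. If each sensor is altered arbitrarily on a set of measure less than $\tau/2$, an empty corner still has measure less than $\tau$, so the bound persists.

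\begin{defn}[Distortion]\label{defn:distortion}
The {\it distortion} of the model is
\[
\delta=\frac1n\,\EE_{x\sim\mu}\,\Delta(O(x),\model).
\]
Let $D(d,\tau)$ be the supremum of $\delta$ over all probability spaces and all finite sensoria of $\tau$-dimension at most $d$.\defstop
\end{defn}

A matching in a graph is {\it induced} if its endpoints span no further edge.
\begin{defn}[Ruzsa--Szemer\'edi Density]\label{defn:rs}
Let $\rs(d)$ be the maximum of $|E(G)|/d^2$ over graphs $G$ on $d$ vertices whose edges can be partitioned into at most $d$ induced matchings.\defstop
\end{defn}
Clearly $\rs(d)\geq d^{-2}$ for $d\geq2$. Ruzsa and Szemer\'edi \cite{RS} proved the following, the lower bound by means of Behrend's sets \cite{Behrend}:
\begin{equation}\label{eqn:rs}
\rs(d)\geq e^{-O(\sqrt{\log d})},\qquad \rs(d)\to0\ \text{ as }d\to\infty.
\end{equation}

\begin{thm}[The Price of the Threshold]\label{thm:main}
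Let $d\geq2$ be an integer and let $0<\tau\leq\min\{\frac14,\frac1d\}$. Then:
\begin{itemize}
\item[(a)] $D(d,\tau)\leq\min\{11\sqrt{d\tau},\ 3d\tau+61\,\rs(d)^{1/3}\}$;
\item[(b)] $D(d,\tau)\geq\max\{\frac1{15}d\tau,\ \frac18\rs(d)\sqrt{d\tau}\}$;
\item[(c)] if $\tau\leq d^{-4}$, then $D(d,\tau)\geq c\sqrt{d\tau}$, where $c>0$ is an absolute constant.
\end{itemize}
The lower bounds are witnessed by finite state spaces in which no $d+1$ sensors cross pairwise.
\end{thm}
Thus $D=\Theta(d\tau)$ whenever $d\tau\geq\rs(d)^{1/3}$, while $D/(d\tau)\to\infty$ whenever $d\tau/\rs(d)^2\to0$. Together with \eqref{eqn:rs}, this gives all of {\bf(iii)}.

\section{Controlling the Distortion}\label{sec:upper}
Throughout this section the $\tau$-dimension is at most $d$. We first shrink each sensor by $O(d\tau)$, after which every derived implication has error $O(\tau)$. We then show that an observation with few violated pairs can be repaired cheaply.

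We allow the sensors to carry unequal importance. Fix a probability distribution $\nu$ on the $n$ complementary pairs, and give both $a$ and $a^\ast$ the weight of their pair. So $\nu(\sens)=2$, and every complete selection has weight $1$.

\subsection{Saturating the Record}\label{sec:saturation}
Choose a complete selection $E$ with $\mu(e)\leq\frac12$ for all $e\in E$. Order $E$ linearly by non-decreasing measure. Extend this order $\prec$ to $\sens$ by placing $E^\ast$ after $E$, in the reverse order. Define a directed graph $\Gamma$ on $\sens$ by
\begin{equation}\label{eqn:gamma}
a\to b\iff a\prec b\ \text{ and }\ \mu(a\minus b)<\tau.
\end{equation}
Then $a\to b$ if and only if $b^\ast\to a^\ast$.

An edge $ab$ of $\Dir$ has $\mu(b)-\mu(a)=w_{a^\ast b}-w_{ab^\ast}>0$; this quantity is the orientation cocycle of \cite{GK}. Hence $\Dir\subseteq\Gamma$. So the set $\model'$ of complete selections closed under $\Gamma$ is contained in $\model$. We will bound
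\[
\delta_\nu:=\EE_x\min_{u\in\model'}\nu(O(x)\minus u),
\]
which is at least $\delta$ when $\nu$ is uniform.

Write $a\reach b$ if $\Gamma$ has a path, possibly of length zero, from $a$ to $b$. Say that $a$ and $b$ are {\it in conflict}, $a\clash b$, if $a\reach b^\ast$. This relation is symmetric, and $a'\reach a\clash b$ implies $a'\clash b$. No path leads from $E^\ast$ into $E$, so every conflict has a member in $E$.

\begin{lemma}[Crossing Criterion]\label{lemma:crossing}
Let $e\prec f$ lie in $E$. If neither $e\to f$ nor $e\to f^\ast$, then $e$ and $f$ are $\tau$-crossing.
\end{lemma}
\begin{proof}
By \eqref{eqn:gamma}, $\mu(e\minus f)\geq\tau$ and $\mu(e\cap f)\geq\tau$. Next, $\mu(e)\leq\mu(f)$ gives $\mu(f\minus e)\geq\mu(e\minus f)$. Finally, $\mu(e)+\mu(f)\leq1$ gives $\mu(e^\ast\cap f^\ast)\geq\mu(e\cap f)$.
\end{proof}

The next lemma is standard \cite{Roller}.
\begin{lemma}[Extension]\label{lemma:extension}
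A set $I\subset\sens$ containing no conflict, not even one of the form $a\clash a$, is contained in a member of $\model'$.
\end{lemma}
\begin{proof}
Let $J$ be the set reachable from $I$. If $a\reach c$ and $b\reach c^\ast$, then $a\clash b$; so $J\cap J^\ast=\varnothing$. Thus $u=J\cup(E^\ast\minus J^\ast)$ is a complete selection. The set $J$ is closed under $\Gamma$. If $a\in E^\ast\minus J^\ast$ and $a\to b$, then $b\in E^\ast$. Also $b\notin J^\ast$, since otherwise $b^\ast\to a^\ast$ would put $a^\ast$ in $J$. So $u$ is closed under $\Gamma$.
\end{proof}

\subsection{Cores}\label{sec:cores}
Call $e\in E$ {\it rare} if $\mu(e)<(2d+1)\tau$.

\begin{lemma}[Cores]\label{lemma:hubs}
If $e\in E$ is not rare, there is a measurable set $\sigma(e)\subseteq e$ such that $\mu(e\minus\sigma(e))\leq(2d-2)\tau$ and
\[
\mu(\sigma(e)\minus f)<\tau\quad\text{for every }f\in E\text{ with }e\reach f.
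\]
\end{lemma}
\begin{proof}
Let $U=\{f\in E:e\reach f\}$. Scan $U$ in increasing order, selecting each element that receives no edge from a previously selected one. Let $e=h_1\prec h_2\prec\cdots$ be the selected elements. No edge joins two of them.

For $i\geq2$, the last step of a path from $e$ to $h_i$ is an edge $v\to h_i$ with $v\in U$. This $v$ was not selected, so $h_{j(i)}\to v$ for some $j(i)<i$. Hence $\mu(h_{j(i)}\minus h_i)<2\tau$. A point of $e$ outside $h_1\cap\dots\cap h_k$ lies in $h_{j(i)}\minus h_i$, where $i$ is the first index at which it is missing. Therefore
\begin{equation}\label{eqn:hubs}
\mu\big(e\minus(h_1\cap\dots\cap h_k)\big)\leq2(k-1)\tau.
\end{equation}

Suppose $d+1$ elements were selected. By \eqref{eqn:hubs}, the first $d+1$ have an intersection of measure at least $\tau$. Then no two of them satisfy $h_i\to h_j^\ast$, so they are pairwise $\tau$-crossing by lemma \ref{lemma:crossing}. This is impossible.

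Let $\sigma(e)$ be the intersection of the selected elements, of which there are at most $d$. The first claim is \eqref{eqn:hubs}. The second holds because every $f\in U$ is either selected or receives an edge from a selected element.
\end{proof}

Put $\sigma(e)=\varnothing$ for rare $e$, and $\sigma(a)=a$ for $a\in E^\ast$.

\begin{lemma}[Conflicts Between Cores]\label{lemma:conflict}
If $a\clash b$, then $\mu(\sigma(a)\cap\sigma(b))<3\tau$.
\end{lemma}
\begin{proof}
We may assume that $a\in E$ and that neither $a$ nor $b$ is rare. If $b\in E^\ast$, apply lemma \ref{lemma:hubs} to $a\reach b^\ast$. If $b\in E$, a path from $a$ to $b^\ast$ leaves $E$ along an edge $e\to f^\ast$ with $e,f\in E$. Then $a\reach e$ and $b\reach f$, and $\sigma(a)\cap\sigma(b)$ is covered by
\[
\sigma(a)\minus e,\qquad\sigma(b)\minus f,\qquad e\cap f.
\]
Each of these sets has measure less than $\tau$.
\end{proof}

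\begin{cor}[Derived Implications]\label{cor:implications}
If $a\leq b$, then $\mu(a\minus b)<4d\tau$.
\end{cor}
\begin{proof}
We have $a\clash b^\ast$. If $a$ or $b^\ast$ is rare, the claim is immediate. Otherwise $\mu(a\cap b^\ast)<2(2d-2)\tau+3\tau$.
\end{proof}

\subsection{Covering the Conflicts}\label{sec:cover}
For $W\subseteq\sens$ and $a\in W$, put
\begin{align*}
\deg_W(a)&=\nu\{b\in W:a\clash b\},\\
q(W)&=\textstyle\sum_{a\in W}\nu(a)\deg_W(a).
\end{align*}
Let $\cov(W)$ be the least weight of a set whose removal from $W$ leaves no conflict. In an arbitrary graph, a large matching makes a cover expensive while contributing very few edges. Bounded dimension rules this out.

\begin{lemma}[Few Conflicts, Small Cover]\label{lemma:cover}
Every $W\subseteq\sens$ satisfies $\cov(W)^2\leq12\,d\,q(W)$.
\end{lemma}
\begin{proof}
Fix $k>0$ and define
\begin{align*}
A&=\{a\in W:\deg_W(a)\geq k\},\\
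B&=\{e\in(W\cap E)\minus A:\ \nu\{f\in W:f\reach e\}<k\}.
\end{align*}
Consider a conflict $e\clash b$ in $W$ with $e\in E$ and $e\notin A\cup B$. Every $f\in W$ with $f\reach e$ is in conflict with $b$, and these $f$ have total weight at least $k$. So $b\in A$. Hence $A\cup B$ meets every conflict in $W$. Clearly $\nu(A)\leq q(W)/k$.

Join distinct $e,f\in B$ if $e\reach f$, $f\reach e$ or $e\clash f$. By lemma \ref{lemma:crossing}, this graph has no independent set of size $d+1$. The Motzkin--Straus theorem \cite{MS} says that, in such a graph, two independent samples from any distribution on the vertices are equal or adjacent with probability at least $1/d$. Summing over the ordered pairs in $B$ that are equal or joined, we get
\[
\frac{\nu(B)^2}{d}\leq\sum_{(e,f)}\nu(e)\nu(f)\leq(2k+k)\,\nu(B).
\]
Here $2k$ accounts for the two directions of $\reach$, including $e=f$, and $k$ accounts for the conflicts. So $\nu(B)\leq3dk$, and $\cov(W)\leq3dk+q(W)/k$. Take the infimum over $k>0$.
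\end{proof}

\subsection{The Two Upper Bounds}
Let $V_x=\{a:x\in\sigma(a)\}\subseteq O(x)$, and put $\kappa=\EE_x\cov(V_x)$. Remove a cheapest cover from $V_x$ and apply lemma \ref{lemma:extension} to what remains. Only members of $E$ were shrunk, each by at most $(2d+1)\tau\leq3d\tau$. Hence
\begin{equation}\label{eqn:reduction}
\delta_\nu\leq3d\tau+\kappa.
\end{equation}
The ordered pairs with a member in $E$ have total weight $3$, so lemma \ref{lemma:conflict} gives
\begin{equation}\label{eqn:mass}
\EE_x\,q(V_x)\leq9\tau.
\end{equation}

\begin{prop}[The Square-Root Bound]\label{prop:sqrt}
For every $\nu$, $\delta_\nu\leq11\sqrt{d\tau}$.
\end{prop}
\begin{proof}
Since $\delta_\nu\leq1$, we may assume $d\tau\leq1/121$. Lemma \ref{lemma:cover}, \eqref{eqn:mass} and Jensen's inequality give $\kappa\leq\sqrt{108\,d\tau}$. Now use \eqref{eqn:reduction} and $\sqrt{108}+3/11<11$.
\end{proof}

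\begin{prop}[The Linear Bound]\label{prop:linear}
For $d\geq2$ and every $\nu$, $\delta_\nu\leq3d\tau+61\,\rs(d)^{1/3}$.
\end{prop}
\begin{proof} See appendix \ref{proof:linear}. \end{proof}

These propositions prove theorem \ref{thm:main}(a). The freedom to choose $\nu$ also lets us control all the sensors at once.

\begin{cor}[Stability of Nesting]\label{cor:stability}
Let $a_1,\dots,a_n$ be measurable sets in an atomless probability space, no $d+1$ of which are pairwise $\tau$-crossing. Then there are measurable sets $\tilde a_1,\dots,\tilde a_n$ with
\[
\mu(a_i\vartriangle\tilde a_i)\leq11\sqrt{d\tau}\quad\text{for every }i,
\]
such that $\tilde a_i,\tilde a_j$ have an empty corner whenever $a_i,a_j$ are not $\tau$-crossing.
\end{cor}
\begin{proof}
There are finitely many maps $R$ from observations to $\model'$. The {\it error} of $R$ at a sensor is the probability that $O(x)$ and $R(O(x))$ disagree on it. By proposition \ref{prop:sqrt}, for every $\nu$ some $R$ has $\nu$-average error at most $11\sqrt{d\tau}$. By the minimax theorem, some random $R$ has expected error at most $11\sqrt{d\tau}$ at every sensor.

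Split each fiber of $O$ in the proportions of this random choice, and apply the corresponding map on each piece. This gives a map $\tilde O:\spc\to\model'$. Put $\tilde a_i=\{x:a_i\in\tilde O(x)\}$. By lemma \ref{lemma:crossing}, two sensors that are not $\tau$-crossing are related by an edge of $\Gamma$. Every member of $\model'$ avoids the corresponding corner.
\end{proof}

\begin{remark}
We used only the inclusion $\Dir\subseteq\Gamma$, so the upper bounds also hold for unequal thresholds $\tau_{ab}\leq\tau$. They hold, too, when equivalences are added to the record as in \cite[Sec.~II-G]{GK}: first identify sensors that agree almost everywhere, adding their weights in $\nu$.
\end{remark}

\section{Obstructions to Larger Thresholds}\label{sec:lower}
Here $d\geq2$ and $\tau\leq\min\{\frac14,\frac1d\}$. The two laws come from two different mechanisms. In the first, errors add up along one chain. In the second, each observation violates many unrelated implications.

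\subsection{Example: Beacons on a Rail}
\begin{prop}[The Linear Obstruction]\label{prop:rail}
There is a finite state space with no $d+1$ pairwise crossing sensors and with $\delta\geq d\tau/15$.
\end{prop}
\begin{proof}
Let $N=\lceil4/\tau\rceil$, so that $4d\leq N\leq5/\tau$. Take $\spc=\{1,\dots,N\}$, with $\mu(j)$ proportional to $N+j$. These masses increase strictly and satisfy
\[
\frac{2}{3N}\leq\mu(j)<\frac{4}{3N}<\tau.
\]
The sensors are the intervals $a_i=\{i,\dots,i+d-1\}$ for $1\leq i\leq n=N-d$. At most $d$ of them intersect pairwise.

The corner $a_i\minus a_{i+1}$ is $\{i\}$. The other three corners contain the heavier points $i+1$, $i+d$ and $N$. So \eqref{eqn:rule} records $a_i\leq a_{i+1}$. For $i\leq n-d$ the intervals $a_i$ and $a_{i+d}$ are disjoint and their other corners have positive measure, so \eqref{eqn:rule} records $a_{i+d}\leq a_i^\ast$.

Thus $a_i\leq a_i^\ast$ for all $i\leq N-2d$, and no vertex of $\model$ contains such an $a_i$. Therefore
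\[
\EE\,\Delta(O(x),\model)\geq(N-2d)\frac{2d}{3N}\geq\frac d3.
\]
Divide by $n\leq5/\tau$.
\end{proof}
The relation $a_1\leq a_1^\ast$ fails here with probability at least $2d\tau/15$, so corollary \ref{cor:implications} is sharp up to a constant. Note also that the learned order makes the $a_i$ a chain. The learned model therefore has dimension at most $1$, even when $d\tau=1$. So $d$ cannot be replaced in theorem \ref{thm:main} by the dimension of $\model$ itself.

\subsection{State Spaces from Induced Matchings}\label{sec:lift}
Let $G$ be a bipartite graph on $N$ vertices, with sides $L$ and $R$. Suppose its edges are partitioned into induced matchings $M_1,\dots,M_t$, some of which may be empty. Fix an integer $m\geq3$ and arbitrary shifts $g(i,u)\in\ZZ_m$, for $i\leq t$ and $u\in L\cup R$.

Give $\spc=\{1,\dots,t\}\times\ZZ_m\times\ZZ_m$ the uniform measure. There are $n=Nm$ sensors $s_{u,\alpha}$, indexed by $u\in L\cup R$ and $\alpha\in\ZZ_m$. For $u\in L$, the sensor $s_{u,\alpha}$ is on at the state $(i,\beta_L,\beta_R)$ exactly when
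\[
M_i\text{ covers }u\quad\text{and}\quad\alpha=\beta_L+g(i,u).
\]
For $u\in R$ use $\beta_R$ instead.

Call two sensors {\it co-active} if some state turns both on. Crossing sensors are co-active, and two sensors with the same $u$ are not. So at most $N$ sensors cross pairwise.

\begin{lemma}[Distortion from Matchings]\label{lemma:lift}
If $tm^2>1/\tau$, then $\delta\geq|E(G)|/(tNm)$.
\end{lemma}
\begin{proof}
Let $uv\in M_i$, and put $s=s_{u,\alpha}$ and $s'=s_{v,\alpha'}$ for any $\alpha,\alpha'$. The matchings are induced and edge-disjoint, so $M_i$ is the only one covering both $u$ and $v$. Hence exactly one state turns on both sensors, and $w_{ss'}=1/(tm^2)<\tau$.

The measure of $s$ is $\deg_G(u)/(tm)$, which lies between $1/(tm)$ and $1/m$. The same bounds hold for $s'$. So $w_{s^\ast s'}$ and $w_{ss'^\ast}$ are at least $2/(tm^2)$, and $w_{s^\ast s'^\ast}\geq\frac13>w_{ss'}$. By \eqref{eqn:rule}, the pair $s,s'$ is incoherent.

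The observation at $(i,\beta_L,\beta_R)$ thus contains $|M_i|$ disjoint incoherent pairs. Its distance from $\model$ is at least $|M_i|$. Average over $i$ and divide by $Nm$.
\end{proof}

\begin{prop}[The Ruzsa--Szemer\'edi Obstruction]\label{prop:rs lower}
There is a finite state space with no $d+1$ pairwise crossing sensors and with $\delta\geq\frac18\rs(d)\sqrt{d\tau}$.
\end{prop}
\begin{proof}
Take a graph attaining $\rs(d)$, and pass to a spanning bipartite subgraph with at least half its edges. The surviving parts of the matchings are still induced. Apply lemma \ref{lemma:lift} with $N=t=d$, all shifts zero, and $m=\lceil3/\sqrt{d\tau}\rceil\leq4/\sqrt{d\tau}$.
\end{proof}
Propositions \ref{prop:rail} and \ref{prop:rs lower} prove theorem \ref{thm:main}(b).

\subsection{Attaining the Square-Root Law}
The factor $\rs(d)$ was lost because we bounded the dimension by the number of vertices of $G$. Random shifts bring the dimension down to the order of the size of one matching. We apply them to the following graphs, obtained from \cite[Thm.~2.6]{AMS} by fixing the constant there.

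\begin{thm}[Alon, Moitra and Sudakov]\label{thm:ams}
There is an integer $C_0\geq2$ with the following property. For all large even $k$ there is a graph on $N=C_0^k$ vertices, with $(1-o(1))\binom N2$ edges, whose edges are partitioned into at most $N^{1.1}$ induced matchings.
\end{thm}

\begin{prop}[The Square-Root Obstruction]\label{prop:sharp}
There are absolute constants $d_0$ and $c_0>0$ such that, whenever $d\geq d_0$ and $\tau\leq d^{-4}$, some finite state space with no $d+1$ pairwise crossing sensors has $\delta\geq c_0\sqrt{d\tau}$. In the same range, the bound of corollary \ref{cor:stability} is optimal up to an absolute constant.
\end{prop}
\begin{proof} See appendix \ref{proof:sharp}. \end{proof}
For $d<d_0$, proposition \ref{prop:rs lower} gives $\delta\geq\sqrt{d\tau}/(8d_0^2)$. This completes the proof of theorem \ref{thm:main}.

\section{Maintaining the Current State}\label{sec:state}
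The agent of \cite{GK} repairs an observation $O$ by the coherent projection $\coh(O)$. This discards every member of $O$ that belongs to an incoherent pair within $O$. It can discard far more than is necessary.

\begin{prop}[Coherent Projection]\label{prop:coh}
The mean fraction of sensors discarded by $\coh$ is at most $4n\tau$. For every even $n\geq\max\{6,1/\tau\}$ it can exceed $\frac1{12}$, even with no three pairwise crossing sensors.
\end{prop}
\begin{proof}
For $a\in\sens$, fix a tree in $\Dir$, directed away from $a$, that spans everything reachable from $a$. If $a$ is discarded, then $a$ is on and some vertex of the tree is off. So one of its fewer than $2n$ edges is violated, which has probability at most $2n\tau$. Sum over $a$ and $a^\ast$.

For the example, let $n=2m$ and take the uniform measure on $\{1,\dots,3m\}\times\{1,\dots,m\}$. For $1\leq k,i\leq m$ put $b_k=\{x_1\leq k\}$ and $s_i=\{x_2=i\}$. The $b_k$ are nested and the $s_i$ are disjoint, so no three sensors cross pairwise. The corner $b_k\cap s_i$ is strictly the lightest of the four, and its measure is at most $1/(3m)<\tau$. So every pair $b_k,s_i$ is incoherent. Some $s_i$ is always on, so $\coh$ discards every $b_k$ that is on. The mean number of these is $(m+1)/6>n/12$.
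\end{proof}

The usual approximation algorithm for vertex cover avoids this loss. First discard every $a\in O$ with $a\leq a^\ast$. Then, while an incoherent pair remains, discard both its members. Given the order $\leq$, this takes $O(n^2)$ time.

\begin{cor}[Matching Update]
The remaining set has no incoherent pair. If the $\tau$-dimension is at most $d$, the mean fraction of sensors discarded is at most $22\sqrt{d\tau}$.
\end{cor}
\begin{proof}
The discarded singletons and pairs are disjoint, and every vertex of $\model$ omits a member of each. So at most $2\Delta(O,\model)$ sensors are discarded. Apply proposition \ref{prop:sqrt}.
\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{The Intermediate Range}
Theorem \ref{thm:main} determines $D(d,\tau)$ up to constants when $\tau\leq d^{-4}$ and when $d\tau\geq\rs(d)^{1/3}$. Between these ranges we determine it only up to a factor $e^{O(\sqrt{\log d})}$. Part of this gap is tied to the Ruzsa--Szemer\'edi problem. Suppose one proves the linear law $D\leq Kd\tau$ at some value $d\tau=\varepsilon$ in our range. Then theorem \ref{thm:main}(b) gives $\rs(d)\leq8K\sqrt\varepsilon$. Conversely, every upper bound on $\rs(d)$ gives a range for the linear law. We do not know whether the exponent $4$ in part (c) can be lowered to $1+o(1)$.

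\subsection{Scope of the Bounds}
The upper bounds need weights that come from a measure. We make no claim about discounted snapshots after truncation. The bounds also concern the distance to the model, not membership in it. Take $G$ to be a single edge in section \ref{sec:lift}, with $t=1$. Then every observation lies outside $\model$ as soon as $\tau$ exceeds the probability of one state, in agreement with the expectation in \cite{GK} about exact recovery.

\section{Conclusion}
For snapshots arising from a distribution, the learning threshold need not shrink with the number of states or sensors in order to keep observations close to the model. In the worst case it is necessary and sufficient that it be small compared with the reciprocal of the $\tau$-dimension. The rate $\sqrt{d\tau}$ cannot be improved when $\tau\leq d^{-4}$, and it gives way to $d\tau$ near the critical scale. An agent attains these guarantees, up to a factor of two, by replacing coherent projection with the removal of a maximal matching.

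\appendices
\section{Proofs of Technical Results}

\subsection{Proof of proposition \ref{prop:linear}}\label{proof:linear}
We may assume $d\tau\leq\frac13$ and $\kappa>0$; note that $\kappa\leq1$. By \eqref{eqn:reduction} it suffices to show $\kappa\leq61\,\rs(d)^{1/3}$. Lemma \ref{lemma:conflict} and \eqref{eqn:mass} now give
\begin{equation}\label{eqn:one over d}
a\clash b\ \Rightarrow\ \Pr_x[a,b\in V_x]\leq\tfrac1d,\qquad\EE\,q(V_x)\leq\tfrac3d.
\end{equation}

\subsubsection{Removing Large Degrees}
Put $\theta=6/(\kappa d)$ and $W_x=\{a\in V_x:\deg_{V_x}(a)<\theta\}$. Then
\[
\EE\,\nu(V_x\minus W_x)\leq\EE\,q(V_x)/\theta\leq\kappa/2,
\]
so $\EE\cov(W_x)\geq\kappa/2$. Lemma \ref{lemma:cover} and Jensen's inequality give
\begin{equation}\label{eqn:many}
\EE\,q(W_x)\geq\frac{\kappa^2}{48d}.
\end{equation}
Let $N=\lfloor\kappa d/12\rfloor$. If $N<2$, then $\kappa<24/d\leq24\,\rs(d)^{1/3}$ and we are done. So assume $N\geq2$. Then $N\geq\kappa d/24$ and $N\theta\leq\frac12$.

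\subsubsection{Sampling Induced Matchings}
Draw $a_1,\dots,a_N$ from the distribution $\nu/2$ on $\sens$, and $x_1,\dots,x_d$ from $\mu$, all independently. Join distinct $i,j\in\{1,\dots,N\}$ if $a_i\clash a_j$. For $s\leq d$, let $M_s$ consist of the edges $ij$ such that:
\begin{enumerate}
\item $a_i,a_j\in W_{x_s}$;
\item there is no $\ell\notin\{i,j\}$ for which $a_\ell\in V_{x_s}$ is in conflict with $a_i$ or $a_j$;
\item there is no $s'\neq s$ with $a_i,a_j\in V_{x_{s'}}$.
\end{enumerate}
By 1) and 2), each $M_s$ is an induced matching. By 1) and 3), these matchings are edge-disjoint.

A given pair $ij$ is an edge satisfying 1) with probability $\frac14\EE\,q(W_x)$. Condition on such $a_i,a_j,x_s$. Each other $a_\ell$ violates 2) with probability at most $\theta$, so 2) holds with probability at least $\frac12$. Independently, by \eqref{eqn:one over d}, 3) holds with probability at least $(1-1/d)^{d-1}\geq\frac13$. Using \eqref{eqn:many},
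\[
\EE\sum_s|M_s|\geq d\binom N2\cdot\frac{\kappa^2}{4\cdot48d}\cdot\frac16\geq\frac{N^2\kappa^2}{4608}.
\]

\subsubsection{Assembling the Graph}
Fix an outcome attaining this bound, and keep only the edges of the $M_s$. Take $\lfloor d/N\rfloor\geq d/(2N)$ disjoint copies of this graph, and add isolated vertices to reach $d$ vertices. For each $s$, the copies of $M_s$ together form one induced matching. Hence
\[
\rs(d)\,d^2\geq\frac{dN\kappa^2}{9216}\geq\frac{d^2\kappa^3}{221184},
\]
and $221184<61^3$.\hfill$\square$

\subsection{Proof of proposition \ref{prop:sharp}}\label{proof:sharp}
Throughout, $d$ is large and all implied constants are absolute.

\subsubsection{Parameters}
Let $r=\lfloor d/128\rfloor$. Take the least $N$ in theorem \ref{thm:ams} with $N^{0.9}\geq r$, so that $N=O(r^{10/9})$. Pass to a spanning bipartite subgraph $G$ with at least $N^2/5$ edges. Cut each matching into as few pieces as possible with at most $r$ edges each. The number $t$ of induced matchings is then
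\[
t\leq N^{1.1}+N^2/r\leq2N^2/r=O(r^{11/9}).
\]
Put $m=\lfloor(t\tau)^{-1/2}\rfloor+1$, so that $tm^2>1/\tau$. Since $\tau\leq d^{-4}$, we have $(t\tau)^{-1/2}\geq r^2/\sqrt t$, which tends to infinity. So $3\leq m\leq2(t\tau)^{-1/2}$, and
\[
\lambda:=t/m\leq t^{3/2}/r^2=O(r^{-1/6}).
\]
Put $p=N/(tm)$. Then
\[
p\geq\frac{N\sqrt\tau}{2\sqrt t}\geq\sqrt{r\tau/8}.
\]
For any choice of shifts, lemma \ref{lemma:lift} gives $\delta\geq p/5=\Omega(\sqrt{d\tau})$.

\subsubsection{Dimension}
Choose the shifts $g(i,u)$ independently and uniformly. Two sensors $s_{u,\alpha}$ and $s_{u',\alpha'}$ on the same side are co-active exactly when some $M_i$ covers both $u$ and $u'$, and
\[
\alpha-g(i,u)=\alpha'-g(i,u').
\]
In that case say they are co-active {\it through $i$}.

Fix a sequence of $64r$ sensors with distinct vertices, all on one side. Reveal the shifts one vertex at a time, in this order. Consider one of the last $32r$ sensors, with vertex $u$. Let $Y_i$ be the number of earlier sensors co-active with it through $i$.

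Given the earlier shifts, $Y_i$ depends only on $g(i,u)$, so the $Y_i$ are independent. Since $M_i$ covers at most $r$ vertices on each side, $0\leq Y_i\leq r$ and $\EE\,Y_i\leq r/m$. The variables $Y_i/r$ therefore lie in $[0,1]$, and their sum has mean at most $\lambda$. The Chernoff bound gives
\[
\Pr\Big[\sum_iY_i\geq32r\Big]\leq(e\lambda/32)^{32}\leq\lambda^{32}.
\]

If the sequence is pairwise co-active, this event occurs for each of its last $32r$ members. There are at most $(Nm)^{64r}$ sequences. So the expected number of pairwise co-active ones is at most
\[
\big((Nm)^2\lambda^{32}\big)^{32r}=\big((Nt)^2\lambda^{30}\big)^{32r}.
\]
This is less than $1$, because $(Nt)^2=O(r^{14/3})$ and $\lambda^{30}=O(r^{-5})$.

Hence, for some choice of shifts, every pairwise co-active set has fewer than $64r$ sensors on each side. In particular, fewer than $128r\leq d$ sensors cross pairwise. This proves the first assertion.

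\subsubsection{Optimality of Corollary \ref{cor:stability}}
Multiply the state space by $[0,1]$ to make it atomless. Suppose each sensor is altered on a set of measure at most $\varepsilon<p/30$, so that every pair that is not $\tau$-crossing acquires an empty corner.

Call an edge of $G$ {\it good} if both its ends have degree at least $N/10$. At least $N^2/10$ edges are good. Let $s,s'$ be sensors over the two ends of a good edge. They are not $\tau$-crossing, and each has measure at least $p/10$. By the computation in lemma \ref{lemma:lift}, each corner other than $s\cap s'$ has measure at least $\frac23\cdot\frac p{10}>2\varepsilon$. So the corner that becomes empty must be $s\cap s'$.

Thus, at every point with first coordinate $i$, the number of altered sensors is at least the number of good edges in $M_i$. Averaging gives
\[
\varepsilon\geq\frac{N^2/10}{tNm}=\frac p{10},
\]
a contradiction. So some sensor must be altered on a set of measure at least $p/30=\Omega(\sqrt{d\tau})$.\hfill$\square$

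\end{document}
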